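# Approximate Stationary Planning with Many Steady-State Specifications and Transient Budgets in Multichain MDPs with Few End Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state planning asks for a policy of a Markov decision process (MDP) whose long-run frequencies satisfy given bounds. Transient specifications also bound the expected number of visits to given states. Linear programming methods for stationary policies fix in advance where the agent may settle. We let the policy make this choice.

Consider any finite MDP with $d$ steady-state specifications, $b$ transient budgets (upper bounds), and a list of $N$ end components. Suppose some stationary policy with recurrent classes on the list meets all requirements. We give a deterministic algorithm that finds a stationary policy meeting the specifications within additive error $\epsilon$ and the budgets within a factor $1+\epsilon$. Its running time is $(N+1)^k$ times a polynomial. Here $k=O(\epsilon^{-6}\log 2d)$ when $b=0$, and $k$ is polynomial in $b$, $\log 2d$ and $1/\epsilon$ in general. Taking $N$ to count the end components outside the terminal components gives the same guarantee against all stationary policies.

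Under Gap-ETH, the exponent $\log d$ is optimal. Approximation becomes NP-hard with an unbounded number of budgets, or with a single two-sided transient specification, even when every end component is a single state.

## 1. Introduction

Many requirements on an autonomous agent concern how it divides its time. A patrol must cover each of many sites often enough, and a machine must rarely be under repair. Other requirements limit what the agent spends before it reaches its routine. Stationary policies are attractive for such tasks because they are lookup tables and need no memory.

In a multichain MDP these aims conflict. The classical linear program (Hordijk & Kallenberg, 1984) may ask some runs to settle in a region while other runs pass through it. A stationary policy cannot do this, since a recurrent class traps every run that enters it.

Atia, Beckus, Alkhouri, and Velasquez (2021) remove the conflict by confining recurrence to the terminal components of the MDP. Their programs accommodate any number of steady-state and transient specifications. The price is that the agent may not settle anywhere else, such as a charging station or a patrol loop that has an exit. They name planning over other sets of stationary policies as a goal for future work. That problem has a combinatorial part: deciding which regions to keep and which to leave.

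**Summary of contributions.** Our first contribution is a structure theorem that holds in every finite MDP (Theorem 2). To approximate a stationary policy, it suffices to know a few of its recurrent classes. The remaining decisions can be left to a convex program. The number of classes needed does not depend on the size of the MDP, and without budgets it is logarithmic in the number of specifications.

Our second contribution is the resulting algorithm (Theorem 1), which competes with all stationary policies whose recurrent classes lie on a given list. With polynomially many end components outside the terminal ones, and with $b$ and $\epsilon$ fixed, it competes with all stationary policies in quasi-polynomial time, for any number of steady-state specifications (Corollary 1). The budgets are met with relative error, and no bound on mixing times, absorption times or individual costs is assumed. Corollary 2 covers some MDPs with exponentially many end components.

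Our third contribution separates the kinds of specification by their computational price (Theorems 4 and 5). The table concerns MDPs whose end components are single states, at a small fixed accuracy.

| Requirements | Upper bound | Lower bound |
|---|---|---|
| $d$ steady-state specifications | exponent $O(\log 2d)$ | no exponent $o(\log d)$, under Gap-ETH |
| with $b\ge1$ transient budgets | exponent $(b\log 2d)^{O(1)}$ | NP-hard for unbounded $b$ |
| with one two-sided transient specification | none | NP-hard |

**Organization.** Section 2 fixes notation and Section 3 reviews related work. Section 4 formulates the problem, and Section 5 presents the algorithm. Section 6 gives extensions, Section 7 gives lower bounds, and Section 8 concludes. Technical lemmas are in Appendix A, and the main proofs are in Appendix B.

## 2. Preliminaries and Notation

An MDP has a finite set $S$ of $n$ states, nonempty finite action sets $A(s)$, transition probabilities $T(s'|s,a)$, and an initial distribution $\beta$. All data are rational. We write $T(B|s,a)$ and $\beta(B)$ for sums over $B\subseteq S$, and $[k]=\{1,\dots,k\}$.

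A *terminal component* is a strongly connected component of the transition graph with no outgoing edge. For a stationary randomized policy $\pi$, let $\Pr^\infty_\pi(s,a)$ be the long-run expected frequency of the pair $(s,a)$. By a *recurrent class* of $\pi$ we always mean one that is reached with positive probability.

**Definition 1 (Signals and costs).** Each pair has a signal $g(s,a)\in[0,1]^d$, where $d\ge1$, and a cost $c(s,a)\in\mathbb Q_{\ge0}^b$, where $b\ge0$. Costs vanish in terminal components. We put
$$v(\pi)=\sum_{s,a}\Pr\nolimits^\infty_\pi(s,a)\,g(s,a),\qquad \zeta(\pi)=\mathbb E_\pi\sum_{t\ge0}c(S_t,A_t).$$
A bar denotes the sum of coordinates, as in $\bar c$ and $\bar\zeta$. A pair is *free* if $\bar c(s,a)=0$.

A steady-state label is an indicator coordinate of $g$. A budget of $u>0$ expected visits to a set $L$ of nonterminal states is the condition $\zeta_j\le1$ with $c_j=\mathbf 1_L/u$.

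**Definition 2 (End component).** An *end component* is a nonempty set of free pairs that is closed and strongly connected on its set of states. That set of states is called a *component*. For $C\subseteq S$, let $\mathrm{In}(C)$ be the set of free pairs $(s,a)$ with $s\in C$ and $T(C|s,a)=1$. For a component $C$, let $\mathrm{Fr}(C)$ be the set of probability vectors $q$ on $\mathrm{In}(C)$ satisfying
$$\sum_a q_{s'a}=\sum_{s,a}q_{sa}T(s'|s,a)\qquad\text{for all }s'\in C.$$

Every recurrent class of a policy with finite costs is a component. We use three standard facts.

- **(F1)** The union of two intersecting components is a component. The maximal components disjoint from a given set can be computed in polynomial time (de Alfaro, 1997).
- **(F2)** Choosing uniformly from $\mathrm{In}(C)$ gives an irreducible chain on $C$. Thus the agent can walk between any two states of $C$ at no cost, without leaving $C$, in finite expected time.
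- **(F3)** Let $q\in\mathrm{Fr}(C)$, and let $q^\circ$ be the frequency vector of the chain in (F2). Choose actions in proportion to $(1-\epsilon)q+\epsilon q^\circ$. Then $C$ is closed and irreducible with that frequency vector, and its average signal is within $\epsilon$ of that of $q$ in every coordinate.

**Definition 3 (Plan).** A *plan* is a randomized, history-dependent strategy started from $\beta$, together with an almost surely finite stopping time $\tau$ such that $S_\tau$ lies in some component. Its *cost* is $\mathbb E\sum_{t<\tau}\bar c(S_t,A_t)$.

Plans are used only in the analysis.

## 3. Related Work

Constrained multichain problems over unrestricted policies can be solved by linear programming (Hordijk & Kallenberg, 1984). A single random switch between two stationary rules suffices (Krass & Vrieze, 2002). Brázdil, Brožek, Chatterjee, Forejt, and Kučera (2014) give polynomial-time synthesis with two memory states. They also show that stationary policies do not even approximate the unrestricted optimum. Omidi, Begum, Petrik, and Yoon (2026) find a similar gap in reach-avoid problems. These algorithms do not optimize over stationary policies.

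Stationary synthesis was solved for ergodic MDPs by Akshay, Bertrand, Haddad, and Hélouët (2013). Velasquez (2019) treats policies that induce an irreducible chain. The closest work is that of Atia et al. (2021), described above. For deterministic stationary policies, Delgrange, Katoen, Quatmann, and Randour (2020) prove NP-completeness of multi-objective achievability and give integer programs. We know of no earlier approximation guarantee that lets a stationary policy choose its recurrent classes under a growing number of specifications or under transient budgets.

Several of our tools come from elsewhere.

- The collapse of end components is due to de Alfaro (1997).
- Our sampling step was suggested by the existence of small undominated committees in voting (Jiang, Munagala, & Wang, 2020; Charikar, Lassota, Ramakrishnan, Vetta, & Wang, 2025). Those results concern a fixed distribution of rankings. Here the order in which classes are visited depends on the policy, and a policy may avoid any sampled class.
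- We use Maurey's sampling argument (Pisier, 1981), pessimistic estimators (Raghavan, 1988), and round-or-cut (Carr, Fleischer, Leung, & Phillips, 2000).
- The quasi-polynomial lower bound adapts the square-root grouping of Aaronson, Impagliazzo, and Moshkovitz (2014).

## 4. Problem Formulation

### 4.1 Challenges and Limitations

One might hope to round a linear programming solution whenever each region absorbs little probability. The next example shows that this fails.

**Example 1.** Take a path $s_1,\dots,s_m,z$, where $z$ is absorbing and each $s_i$ offers the actions *stay* and *advance*. Put initial mass $3/4$ on $s_1$, and spread another $1/4$ uniformly over $s_1,\dots,s_m$. The linear program can leave mass $1/(4m)$ at each $s_i$ and send $3/4$ to $z$. Under a stationary policy, however, the mass of $z$ is either $1$ or less than $1/4$.

The difficulty is that the small absorbing masses lie on a heavily used route. There may be exponentially many routes, each through many states, so we cannot guess the heavily visited states.

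### 4.2 Problem Setup

An instance consists of an MDP, its signals and costs, and a rational polyhedron $\mathcal P\subseteq\mathbb R^d$. Interval specifications correspond to a box.

**Definition 4 (Feasibility).** A stationary policy is *feasible* if $v(\pi)\in\mathcal P$ and $\zeta_j(\pi)\le1$ for all $j$. It is *$\epsilon$-feasible* if $\mathrm{dist}_\infty(v(\pi),\mathcal P)\le\epsilon$ and $\zeta_j(\pi)\le1+\epsilon$ for all $j$.

For a list $\mathcal C$ of components, let $\Pi(\mathcal C)$ be the set of stationary policies whose recurrent classes all belong to $\mathcal C$.

**Theorem 1.** *There is a deterministic algorithm that takes an instance, a list $\mathcal C$ of $N$ components, and $\epsilon\in(0,1)$. It either returns an $\epsilon$-feasible stationary policy or correctly reports that no policy in $\Pi(\mathcal C)$ is feasible. Its running time is $(N+1)^k$ times a polynomial in the input length and $1/\epsilon$, where*
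$$k=\begin{cases}O(\epsilon^{-6}\log 2d),&b=0,\\ O\big(b^{14}\epsilon^{-24}\log^4(2d+b)\big),&b\ge1.\end{cases}$$

The returned policy need not belong to $\Pi(\mathcal C)$. To maximize a reward scaled to $[0,1]$, make it a coordinate of $g$ and try all thresholds that are multiples of $\epsilon$. The best output is within $2\epsilon$ of the supremum over feasible policies in $\Pi(\mathcal C)$.

## 5. Linear Programming Based Solution

All proofs are deferred to the appendices.

### 5.1 A Relaxation for a Given Selection

A *selection* is a set $W$ of pairwise disjoint components, with union $Z_W$. It partitions $S$ into *blocks* of three kinds:

1. the members of $W$;
2. the maximal components disjoint from $Z_W$;
3. singletons for the remaining states.

Blocks of the first two kinds are *resting blocks*. For a block $B\notin W$, let $\mathrm{Out}(B)$ consist of the pairs at states of $B$ that are not in $\mathrm{In}(B)$. For $B\in W$, put $\mathrm{Out}(B)=\emptyset$. We call the members of these sets *outer pairs*.

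Introduce variables $x_{sa}\ge0$ for the pairs in $\mathrm{In}(B)$, for resting blocks $B$, and $y_{sa}\ge0$ for the outer pairs. Let $x_B$ and $y_B$ be their sums over a block, and put $x(\mathcal H)=\sum_{B\in\mathcal H}x_B$. The polyhedron $Q(W)$ is defined by
$$\sum_a x_{s'a}=\sum_{s,a}x_{sa}T(s'|s,a)\qquad\text{for every state }s',\tag{1}$$
$$x_B+y_B=\beta(B)+\sum_{s,a}y_{sa}T(B|s,a)\qquad\text{for every block }B.\tag{2}$$
Summing (2) gives $\sum_Bx_B=1$. Write $v(x)=\sum x_{sa}g(s,a)$ and $\zeta(y)=\sum y_{sa}c(s,a)$.

A block is *fractional* if $x_B>0$ and $y_B>0$. Such a block asks some runs to settle and others to leave.

### 5.2 A Few Recurrent Classes Suffice

**Definition 5 (Heavy family).** Fix $\delta\in(0,1)$ and $\Gamma\ge0$. A family $\mathcal H$ of disjoint sets of states is *$W$-heavy* if there is a single plan of cost at most $\Gamma$ with the following property. For each $H\in\mathcal H$, with probability at least $\delta$, the plan visits $H$ by time $\tau$ and strictly before any visit to $Z_W$.

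Subfamilies of heavy families are heavy. If $W_0\subseteq W$, every $W$-heavy family is $W_0$-heavy.

**Theorem 2.** *Let $\pi$ be a stationary policy with $\zeta_j(\pi)\le1$ for all $j$. Let $\xi\in(0,1)$ and $G=1+\Gamma/\delta$. There is a selection $W$ of at most*
$$k=O\!\left(\frac{G(\Gamma+1)}{\delta\xi^4}+\frac{G}{\xi^5}\log\frac{2G}{\xi}\,\log 2d\right)$$
*recurrent classes of $\pi$, and a point $(x,y)\in Q(W)$, such that:*

1. $\|v(x)-v(\pi)\|_\infty\le\xi$;
2. $\zeta_j(y)\le1+\xi$ *for all $j$;*
3. $x(\mathcal H)\le\xi$ *for every $W$-heavy family $\mathcal H$ of resting blocks.*

The selection is a random sample of the classes of $\pi$. The idea is that a route which heavily visits many classes also visits sampled classes with similar signals. Runs that used to settle along the route can therefore follow it a little further and settle in a sampled class, at little extra cost.

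### 5.3 Rounding

From now on let $\epsilon\le1/9$ be rational, and set
$$\ell=\lceil\ln(2d+b)\rceil,\quad \Lambda=\max\{2,b/\epsilon\},\quad \xi=\frac\epsilon\Lambda,\quad \delta=\frac{\epsilon^2}{\Lambda^2\ell},\quad \Gamma=\frac{4b}\delta.\tag{3}$$

**Theorem 3.** *Given $(x,y)\in Q(W)$ with $\zeta_j(y)\le1+\epsilon$ for all $j$, one can compute in polynomial time a $W$-heavy family $\mathcal H$ of resting blocks. If $x(\mathcal H)\le2\xi$, one can also compute in polynomial time a stationary policy $\pi$ such that*
$$\|v(\pi)-v(x)\|_\infty\le10\epsilon,\qquad \zeta_j(\pi)\le1+9\epsilon\quad\text{for all }j.$$
*All recurrent classes of $\pi$ are resting blocks.*

### 5.4 The Algorithm

**Algorithm 1.** Take $k$ from Theorem 2 with the parameters (3). For each selection $W\subseteq\mathcal C$ of size at most $k$, start with no cuts and repeat the following steps.

1. Minimize $\sum_Bx_B^2$ over the points of $Q(W)$ that satisfy $\mathrm{dist}_\infty(v(x),\mathcal P)\le\epsilon$, all bounds $\zeta_j(y)\le1+\epsilon$, and the current cuts. If there is no such point, move to the next selection.
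2. Compute the family $\mathcal H$ of Theorem 3.
3. If $x(\mathcal H)\le2\xi$, return the policy of Theorem 3. Otherwise add the cut $x(\mathcal H)\le\xi$.

If all selections fail, report that no policy in $\Pi(\mathcal C)$ is feasible.

## 6. Extensions

In any MDP we may take $\mathcal C$ to be the list of maximal components, so that $N\le n$. Then $\Pi(\mathcal C)$ contains the class-preserving policies of Atia et al. (2021), and it also allows the agent to keep or leave each nonterminal maximal component. In this case the output lies in $\Pi(\mathcal C)$. We now pass to all stationary policies.

**Corollary 1.** *Let $N$ be the number of components outside the terminal components. With $k$ as in Theorem 1, in time $(N+n)^k$ times a polynomial one can find an $\epsilon$-feasible stationary policy or correctly report that no stationary policy is feasible.*

The number $N$ is polynomial when the nonterminal maximal components have $O(\log n)$ states, or have birth-and-death structure. The terminal components, and all transitions outside end components, are unrestricted.

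A *link* is the state set of an end component that is inclusion-minimal among those containing two given states, possibly equal.

**Corollary 2.** *Given a list of $\kappa$ sets that includes all links outside the terminal components, the conclusion of Corollary 1 holds in time $(\kappa+n+1)^{O(k\epsilon^{-2}\log 2d)}$ times a polynomial.*

For example, suppose that within each nonterminal maximal component the agent waits or moves deterministically along the edges of a tree. There may be exponentially many components, but every link is a path, so $\kappa\le n^2$.

## 7. Lower Bounds

Call an MDP *simple* if its transition graph is acyclic apart from self-transitions. Its components are single states.

We use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its bounded-occurrence form, which follows by the reduction of Papadimitriou and Yannakakis (1991). It asserts that there are constants $\gamma>0$ and $\Delta$ for which the following task cannot be done in time $2^{o(m)}$. Given a 3-CNF formula with $m$ clauses and at most $\Delta$ occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\gamma m$ clauses.

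**Theorem 4.** *Assume Gap-ETH. For some $\epsilon_0>0$, no algorithm running in time $(\text{input length})^{o(\log d)}$ distinguishes instances with a feasible stationary policy from those with no $\epsilon_0$-feasible one. This holds for simple MDPs with $b=0$.*

**Theorem 5.** *For some $\epsilon_0>0$, the same distinction is NP-hard in each of the following settings:*

1. *simple MDPs with $d=1$ and unbounded $b$;*
2. *simple MDPs with $d=1$, $b=0$ and one additional two-sided transient specification, which requires one expected visit to a state, even if the approximate policy may miss this value by any fixed factor $a>1$;*
3. *general MDPs with $d=2$ and $b=0$.*

Unless P = NP, the exponent must therefore depend on $b$, the budgets must be one-sided, and some restriction on the end components is needed.

## 8. Conclusion

When there are few end components, stationary planning under $d$ steady-state specifications can be approximated with exponent $O(\log 2d)$, and this is optimal under Gap-ETH. A fixed number of transient budgets can be added in quasi-polynomial time. One two-sided transient specification makes approximation NP-hard.

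The exponents in $1/\epsilon$ and $b$ are large, and we make no claim of practical efficiency. Their optimal values remain open, as does the question of whether the exponent can stay linear in $\log d$ in the presence of budgets.

## Appendix A. Technical Lemmas

**Lemma 1.** *Consider a strategy of finite expected cost that stops no later than its first visit to $Z_W$. Its expected number $y_{sa}$ of uses of each outer pair is finite.*

*Suppose further that it almost surely stops in a resting block $B$, and then announces a vector $q\in\mathrm{Fr}(B)$. With $x=\mathbb E q$, the point $(x,y)$ lies in $Q(W)$, and $\zeta(y)$ is the expected cost vector of the strategy.*

*Proof.* We claim that every nonempty set $\mathcal B$ of blocks contains a block with no free outer pair whose successors all lie in $\bigcup\mathcal B$. Otherwise, choose such a pair for every block of $\mathcal B$. None of these blocks is in $W$, and each chosen pair has a successor outside its own block. A bottom strongly connected component of the resulting graph on $\mathcal B$ thus has at least two blocks. Their union is a component disjoint from $Z_W$, contrary to the definition of the blocks.

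By removing blocks one at a time, we can order them so that every free outer pair leads to an earlier block with positive probability. Let $p_0$ be the least positive transition probability. From any history, the probability that $n$ further outer pairs are used and all are free is at most $1-p_0^n$. Hence each stretch of free outer pairs has expected length at most $np_0^{-n}$. Finite cost bounds the expected number of non-free pairs, so $y$ is finite.

Equation (1) holds for each announced vector. Equation (2) counts arrivals at $B$, either initially or through an outer pair. Each arrival is followed by stopping or by an outer pair of $B$. All pairs that are not outer are free. ∎

**Lemma 2.** *Consider a finite Markov chain with initial distribution $\beta$ and substochastic matrix $P$, which stops at node $i$ with probability $p_i=1-\sum_jP_{ij}$. Suppose a finite vector $f\ge0$ satisfies $f=\beta+fP$. Then the expected number of visits to $i$ is at most $f_i$, the chain stops almost surely, and it stops at $i$ with probability $f_ip_i$.*

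*Proof.* Induction gives $\sum_{t\le m}\beta P^t\le f$ for every $m$. The chain therefore stops almost surely, and it stops at $i$ with probability at most $f_ip_i$. Summing the equation for $f$ gives $\sum_if_ip_i=1$, so equality holds. ∎

For the next two lemmas, fix $\pi$ as in Theorem 2. Let $C_i$, $i\in I$, be its recurrent classes, and let $\mu_i$ be their absorption probabilities. We identify subsets of $I$ with families of classes.

Let $W_0\subseteq I$, and let $X\subseteq I$ be a nonempty $W_0$-heavy set with witnessing plan $\sigma$. We may assume that $\sigma$ stops no later than its first visit to $Z_{W_0}$. Let $t_i$ be the time of its first visit to $C_i$. Then $h_i=\Pr(t_i\le\tau)\ge\delta$ for $i\in X$.

Charge $a_t=\bar c(S_t,A_t)$ at times $t<\tau$, and charge $a_\tau=1$. Thus $\mathbb E\sum_ta_t\le\Gamma+1$. For $U\subseteq X$, define
$$\mathrm{loss}_i(U)=\mathbb E\Big[\sum_{t=t_i}^{\tau}a_t\,\mathbf 1\{\text{no class of }U\text{ is visited during }[t_i,t]\}\ \Big|\ t_i\le\tau\Big].$$
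This is the expected cost of continuing from $C_i$ until $U$ is reached or the plan stops, plus the probability of missing $U$. It is at most $G=1+\Gamma/\delta$.

Put $\tilde\mu_i=\mu_i/\mu(X)$ and $F_X(U)=\sum_{i\in X}\tilde\mu_i\,\mathrm{loss}_i(U)$. This quantity is nonincreasing in $U$.

**Lemma 3.** *Let $F=F_X(U)>0$ and $\lambda=\delta/(8(\Gamma+1))$. If $w$ is drawn from $\tilde\mu$, then with probability at least $F/(2G)$,*
$$F_X(U\cup\{w\})\le F-\lambda F^2.$$

*Proof.* Put $\mathrm{gain}(w)=F-F_X(U\cup\{w\})$, and let $E=\{w\in X:\mathrm{gain}(w)<\lambda F^2\}$. Put $F_E=\sum_{i\in E}\tilde\mu_i\,\mathrm{loss}_i(U)$ and $\nu_i=\tilde\mu_i/h_i$.

On a run of $\sigma$, let $I_t$ consist of those $i\in E$ for which $t_i\le t$ and no class of $U$ is visited during $[t_i,t]$. Let $M_t=\sum_{i\in I_t}\nu_i$. Then $F_E=\mathbb E\sum_ta_tM_t$.

If $i,w\in I_t$ and $t_i\le t_w$, adding $w$ to $U$ removes the charge at time $t$ from the loss of $i$. Therefore
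$$\sum_{w\in E}\nu_w\,\mathrm{gain}(w)\ \ge\ \mathbb E\sum_ta_t\sum_{\substack{i,w\in I_t\\ t_i\le t_w}}\nu_i\nu_w\ \ge\ \frac12\,\mathbb E\sum_ta_tM_t^2\ \ge\ \frac{F_E^2}{2(\Gamma+1)}.$$
The last step is the Cauchy–Schwarz inequality.

Since $\nu_w\le\tilde\mu_w/\delta$, the left side is at most $\lambda F^2/\delta$. Hence $F_E\le F/2$. The classes in $X\setminus E$ thus contribute at least $F/2$ to $F$. Each has loss at most $G$, so $\tilde\mu(X\setminus E)\ge F/(2G)$. ∎

Now fix $\gamma\in(0,1/7]$, and draw $w_1,\dots,w_k$ independently from $\mu$. For $D\subseteq I$ and $Y\subseteq[k]$, put
$$W_0(D,Y)=\{w_t:t\in Y\text{ or }w_t\notin D\}.$$
Call $(D,Y)$ *covered* if there are disjoint nonempty $W_0(D,Y)$-heavy sets $X_1,\dots,X_m\subseteq D$, possibly none, with witnessing plans such that:

- **(a)** every $W_0(D,Y)$-heavy subset of $D\setminus\bigcup_jX_j$ has $\mu$-mass at most $\gamma^2$;
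- **(b)** $F_{X_j}(U_j)\le\gamma$ for every $j$, where $U_j=\{w_t\in X_j:t\notin Y\}$.

**Lemma 4.** *Fix $D$ and $Y$ with $|Y|\le k/2$. If $k\ge128G(\Gamma+1)/(\delta\gamma^4)$, the probability that $(D,Y)$ is not covered is at most $2\gamma^{-2}\exp(-k\gamma^3/(64G))$.*

*Proof.* If $\mu(D)\le\gamma^2$, take $m=0$. Otherwise let $J=\{t\notin Y:w_t\in D\}$. By the Chernoff bound, $|J|\ge k\mu(D)/4$ except with probability $e^{-k\gamma^2/16}$.

Condition on such a set $J$ and on all samples indexed outside $J$. This fixes $W_0(D,Y)$. The samples indexed by $J$ remain independent, with law $\mu$ conditioned on $D$.

Greedily choose disjoint $W_0(D,Y)$-heavy subsets of $D$ of mass greater than $\gamma^2$, and fix their witnesses, until no further choice is possible. This gives (a), with $m\le\gamma^{-2}$. The choices do not depend on the samples indexed by $J$.

Fix $X_j$ and reveal these samples one at a time. While $F_{X_j}>\gamma$, each sample produces the decrease of Lemma 3 with conditional probability at least
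$$\frac{\gamma^2}{\mu(D)}\cdot\frac{\gamma}{2G}.$$
Each such decrease raises $1/F_{X_j}$ by at least $\lambda$. Thus $1/(\lambda\gamma)$ successes give (b).

The binomial variable with $|J|$ trials and this success probability has mean at least $k\gamma^3/(8G)\ge2/(\lambda\gamma)$. By stochastic domination and the Chernoff bound, (b) fails for $X_j$ with probability at most $\exp(-k\gamma^3/(64G))$. A union bound finishes the proof. ∎

## Appendix B. Proofs of the Main Theorems

### Proof of Theorem 2

Let $q_i\in\mathrm{Fr}(C_i)$ be the frequency vector of $\pi$ in $C_i$, and let $g_i$ be its average signal. Then $v(\pi)=\sum_i\mu_ig_i$. Set
$$\gamma=\frac\xi7,\qquad \gamma_0=\Big(\frac{\gamma^3}{256G}\Big)^2,\qquad r=\big\lceil2\gamma^{-2}\ln(8/\gamma_0)\big\rceil.$$

**Choosing $W$.** Partition $[-1,1]$ into at most $3/\gamma$ intervals of length at most $\gamma$. Each $r$-tuple $(e_1,\dots,e_r)$ of signed unit vectors in $\mathbb R^d$ defines a function
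$$\varphi'(i)=\frac1r\sum_{j=1}^r e_j\cdot g_i.$$
Call the preimages of the intervals the *levels* of the tuple. Over all tuples there are at most $(2d)^r\cdot3/\gamma$ levels.

The number of sets $Y\subseteq[k]$ of size at most $\gamma_0k$ is at most
$$(e/\gamma_0)^{\gamma_0k}\le\exp(2\sqrt{\gamma_0}\,k)=\exp(k\gamma^3/(128G)).$$
Choose an integer $k$ that exceeds both
$$\frac{128G(\Gamma+1)}{\delta\gamma^4}\qquad\text{and}\qquad\frac{128G}{\gamma^3}\big(r\ln 2d+\ln(6/\gamma^3)\big).$$
This can be done within the stated bound. By Lemma 4 and a union bound, there is a sample for which $(D,Y)$ is covered for every level $D$ and every such $Y$. Fix this sample, and let $W=\{w_1,\dots,w_k\}$.

**Reduction to one direction.** The conclusions of the theorem are finitely many affine inequalities on $Q(W)$. By linear programming duality, it suffices to satisfy each convex combination of them.

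It is therefore enough to prove the following. For every convex combination $\omega$ of signed unit vectors, some point of $Q(W)$ satisfies conclusions 2 and 3 together with
$$\omega\cdot(v(x)-v(\pi))\le\xi.\tag{4}$$

Fix $\omega$ and put $\varphi(i)=\omega\cdot g_i$. Draw $e_1,\dots,e_r$ independently, using the weights of the convex combination. Call $i$ *bad* if $|\varphi'(i)-\varphi(i)|>\gamma$. Hoeffding's inequality bounds the probability that a given $i$ is bad by $\gamma_0/4$.

By Markov's inequality, we can fix a tuple for which the bad classes have mass at most $\gamma_0\le\gamma$ and the set $Y=\{t:w_t\text{ is bad}\}$ has size at most $\gamma_0k$. For each level $D$ of this tuple, take sets $X_j$ and plans $\sigma_j$ that cover $(D,Y)$.

**Constructing the point.** Follow $\pi$ until it enters a class $C_i$. Up to this moment it has not visited $Z_W$. If $i\in W$, or if $i$ lies in none of the sets $X_j$ of its level, stop and announce $q_i$. This is allowed because $C_i$ is contained in a resting block.

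Otherwise $i\in X_j\setminus W$ for some $j$, and we *reroute* the run. Draw a fictitious history of $\sigma_j$ up to time $t_i$, conditioned on $t_i\le\tau$. Walk inside $C_i$ to its last state, using (F2). Then continue as $\sigma_j$ would, until $Z_W$ is visited or $\sigma_j$ stops.

If $\sigma_j$ stops outside all resting blocks, it stops in a component that meets $Z_W$. In that case walk inside this component until $Z_W$ is reached, at no cost. On stopping in $C_w$ with $w\in W$, announce $q_w$. On stopping in another resting block, announce any frequency vector of that block.

Call a rerouted run a *miss* if the continuation of $\sigma_j$, run to its own stopping time, would not visit $U_j$. The sets $X_j$ over all levels are disjoint. By (b), the total probability of a miss is at most $\gamma$, and so is the total added expected cost. Lemma 1 now gives a point $(x,y)\in Q(W)$ that satisfies conclusion 2.

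**Checking (4).** The plan $\sigma_j$ stops upon visiting a class of $W_0(D,Y)$. Hence a rerouted run that is not a miss ends in a class $w\in W\setminus W_0(D,Y)$. This class lies in the same level as $i$ and is not bad. If $i$ is not bad either, then $|\varphi(w)-\varphi(i)|\le3\gamma$.

Misses and runs from bad classes have total probability at most $2\gamma$. On each of them, the $\omega$-value of the announced signal changes by at most $2$. The left side of (4) is thus at most $7\gamma=\xi$.

**Checking conclusion 3.** Let $\mathcal H$ be a $W$-heavy family of resting blocks, and let $H$ be the set of classes of $\pi$ contained in its members. Modify a witness for $\mathcal H$ as follows. On first entering a member of $\mathcal H$, tour all its states and return to the entry state, using (F2).

This costs nothing and avoids $Z_W$. Hence $H$ is $W$-heavy, and therefore $W_0(D,Y)$-heavy for every level $D$. By (a), the classes of $H\cap D$ outside the sets $X_j$ have mass at most $\gamma^2$. Apart from runs that settle in these classes, only misses can stop in $\mathcal H$. Consequently
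$$x(\mathcal H)\le\frac3\gamma\cdot\gamma^2+\gamma\le\xi.\qquad∎$$

### Proof of Theorem 3

**Configurations.** Define a chain on the blocks. At $B$ it stops with probability $p_B=x_B/(x_B+y_B)$. Otherwise it uses an outer pair $(s,a)$, drawn with probability $y_{sa}/y_B$. Blocks with $x_B+y_B=0$ are never entered. By Lemma 2, the chain stops at $B$ with probability $x_B$, and its cost vector is at most $\zeta(y)$.

Let $\mathcal F$ be the set of fractional blocks. A *configuration* is obtained by changing the probabilities $p_B$ for $B\in\mathcal F$. *Closing* $B$ sets $p_B=1$, and *opening* it sets $p_B=0$. By (F2), every configuration can be executed by a strategy in the MDP.

For a configuration $p$, let $m_B(p)$ be the probability of stopping at $B$, and let $\zeta(p)$ be the cost vector. Put $v(p)=\sum_Bm_B(p)g_B$, where $g_B$ is the average signal of $x/x_B$ on $B$. Initially $v(p)=v(x)$ and $\bar\zeta(p)\le2b$.

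**The heavy family.** For $B\in\mathcal F$, let $\kappa_B$ be the expected value of the total cost $\bar c$ from a departure from $B$ until the chain stops or next arrives in $\mathcal F$. It is finite, because the initial chain departs from $B$ with positive probability. It does not depend on the configuration.

Let $\Gamma_0=2b/\delta$. Define the *probe* configuration by
$$p_B^\sharp=\min\{1,\kappa_B/\Gamma_0\}\qquad(B\in\mathcal F),$$
with $p_B^\sharp=0$ when $b=0$.

Each arrival of the probe at $B\in\mathcal F$ contributes expected cost $(1-p^\sharp_B)\kappa_B\le\Gamma_0p^\sharp_B$. The expected sum of $p_B^\sharp$ over all arrivals is a probability of stopping, so it is at most $1$. The cost before the first arrival in $\mathcal F$ is at most $2b$. The probe therefore has cost at most $\Gamma_0+2b\le\Gamma$. By Lemma 1 it stops almost surely, so it is a plan.

Let $h_B$ be the probability that the probe visits $B$, and put
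$$\mathcal H=\{B\in\mathcal F:h_B\ge\delta\}.$$
This family is $W$-heavy, and it can be computed by solving linear systems.

We claim that
$$\bar\zeta(p)\le2b\ \text{ and }\ B\in\mathcal F\setminus\mathcal H\quad\Longrightarrow\quad\Pr\nolimits_p(\text{visit }B)\le2\delta.\tag{5}$$
Run $p$, and independently mark each departure from $B'\in\mathcal F$ with probability $p^\sharp_{B'}$. The probability of reaching $B$ with no earlier mark is at most $h_B<\delta$. The expected number of marks is at most $\bar\zeta(p)/\Gamma_0\le\delta$, and it is zero if $b=0$. This proves (5).

**A potential.** Assume now that $x(\mathcal H)\le2\xi$. Let $u(p)$ be the vector with the $2d+b$ coordinates
$$\pm\big(v_i(p)-v_i(x)\big)+\bar\zeta(p)/\Lambda\quad(i\in[d]),\qquad \zeta_j(p)-1\quad(j\in[b]).$$
Put $\theta=\ell/\epsilon$ and $\Psi(u)=\theta^{-1}\ln\sum_ie^{\theta u_i}$. The function $\Psi$ is monotone and $1$-Lipschitz in the maximum norm. It also satisfies
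$$\max_iu_i\le\Psi(u)\le\max_iu_i+\epsilon,\qquad \Psi(u+z)\le\Psi(u)+\nabla\Psi(u)\cdot z+\tfrac\theta2\|z\|_\infty^2.$$

We open or close the blocks of $\mathcal F$ one at a time. With $\mathcal U$ the set of blocks not yet processed, define
$$\Phi=\Psi(u(p))+\epsilon\sum_{B\in\mathcal U\setminus\mathcal H}m_B(p)+2\Lambda\sum_{B\in\mathcal U\cap\mathcal H}m_B(p).$$
Initially $\Phi\le3\epsilon+\epsilon+4\epsilon=8\epsilon$. We maintain $\Phi\le9\epsilon\le1$. This implies $\bar\zeta(p)\le2b$, so (5) applies at every step.

**One step.** Take $B\in\mathcal U$. Let $\rho$ be the current probability of visiting $B$, and let $r$ be the probability of returning to $B$ after a departure.

If $\rho=0$ or $r=1$, close $B$. This changes no stopping mass and raises no cost, so $\Phi$ does not increase.

Otherwise, opening $B$ and closing $B$ both give configurations that stop almost surely and have finite cost. Sum the geometric series of returns to $B$. This shows that the current masses and costs are the mixture of those for closing, with weight
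$$q=\frac{p_B}{1-(1-p_B)r},$$
and those for opening, with weight $1-q$. Moreover $m_B=q\rho$.

Let $V$ be the expected total cost from $B$ onward after $B$ is opened. The two outcomes differ by at most $\rho$ in each coordinate of $v$. Opening has the larger cost in every coordinate, and the difference in $\bar\zeta$ is $\rho V$.

*Case $V\ge\Lambda$.* Close $B$. Each coordinate of $v$ changes by at most $(1-q)\rho$, while $\bar\zeta/\Lambda$ falls by at least that much. Thus no coordinate of $u$ rises. The masses at other blocks do not rise either, so $\Phi$ does not increase.

*Case $V<\Lambda$.* The two outcomes differ in $u$ by at most $\Lambda\rho$ in the maximum norm. Consider closing with probability $q$ and opening otherwise, and let $z$ be the change in $u$. Then $\mathbb Ez=0$, and the masses at other blocks are preserved in expectation.

If $B\in\mathcal H$, the expected increase of $\Psi$ is at most
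$$\mathbb E\|z\|_\infty\le2q(1-q)\Lambda\rho\le2\Lambda m_B.$$
If $B\notin\mathcal H$, then by (5) and (3) it is at most
$$\tfrac\theta2q(1-q)\Lambda^2\rho^2\le\theta\Lambda^2\delta\,m_B=\epsilon m_B.$$
In both cases, removing $B$ from $\mathcal U$ pays for the increase. Hence one of the two outcomes does not increase $\Phi$.

Evaluating $\Phi$ to accuracy $\epsilon/(2n)$ identifies an outcome that increases it by at most $\epsilon/n$. There are at most $n$ steps, so the invariant holds. The final configuration satisfies $\|v(p)-v(x)\|_\infty\le9\epsilon$ and $\zeta_j(p)\le1+9\epsilon$.

**Constructing the policy.** Every block that can be entered is now open or closed. Let $y'$ count the expected uses of outer pairs in the final configuration. For a state $s$ of an open block, put
$$\mathrm{in}(s)=\beta(s)+\sum_{s',a}y'_{s'a}T(s|s',a),\qquad \mathrm{out}(s)=\sum_ay'_{sa}.$$
Within each open block these quantities have the same sum, which we call $f_B$.

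Suppose $B$ is an open resting block with $f_B>0$. For each $s,s'\in B$, add to $y'$ the expected uses of pairs by the walk (F2) from $s$ to $s'$, weighted by $\mathrm{in}(s)\,\mathrm{out}(s')/f_B$. This adds no cost. Afterwards, flow is conserved at every individual state outside the closed blocks.

At those states let $\pi(a|s)$ be proportional to $y'_{sa}$, and arbitrary where the flow is zero. In each closed block apply (F3) to $x/x_B$.

Apply Lemma 2, treating each closed block as one stopping node. It shows that $\pi$ is absorbed in $B$ with probability $m_B(p)$ and that $\zeta(\pi)\le\zeta(p)$. Fact (F3) adds at most $\epsilon$ to the error in $v$. All numbers used have polynomial length, since each stopping probability is its original value, its probe value, $0$ or $1$. ∎

### Proof of Theorem 1

Any policy returned by Algorithm 1 is $11\epsilon$-feasible, by Theorem 3.

Suppose that some $\pi\in\Pi(\mathcal C)$ is feasible. Take the selection and the point supplied by Theorem 2. This point satisfies the constraints of Step 1. It also satisfies every cut, because every generated family is $W$-heavy. The algorithm therefore never abandons this selection.

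To bound the number of rounds, let $z=(x_B)_B$ and $z'$ be the minimizers in consecutive rounds. The feasible set is convex and shrinks, so
$$\|z'\|_2^2\ge\|z\|_2^2+\|z'-z\|_2^2.$$
The new cut was violated by more than $\xi$, which gives $\|z'-z\|_2^2\ge\xi^2/n$. Since $\|z\|_2^2\le1$, each selection takes at most $n/\xi^2+1$ rounds.

Each round solves a convex quadratic program in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). The cuts have coefficients in $\{0,1\}$, so lengths do not grow from round to round. There are at most $(N+1)^k$ selections.

It remains to substitute (3) into Theorem 2. For $b=0$ we have $\Gamma=0$, $G=1$, $\xi=\epsilon/2$ and $\delta=\epsilon^2/(4\ell)$, so $k=O(\epsilon^{-6}\log2d)$. For $b\ge1$ we have $\xi=\epsilon^2/b$, $\delta=\epsilon^4/(b^2\ell)$ and $G=O(b/\delta^2)$, so $k=O(b^{14}\epsilon^{-24}\ell^4)$. Running the algorithm with $\epsilon/11$ in place of $\epsilon$ proves the theorem. ∎

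### Proof of Corollary 1

Let $\pi$ be feasible. In each terminal component that it reaches, apply (F3) to its aggregate conditional frequency vector there. This changes $v$ by at most $\epsilon$ and leaves the costs unchanged. Each recurrent class is now a whole terminal component or one of the other $N$ components. Apply Theorem 1 to this list, with $\mathcal P$ enlarged by $\epsilon$, and rescale $\epsilon$.

The list can be generated with polynomial delay by branching on whether each state is included. Let $O$ be the set of excluded states, initially those of the terminal components. A partial choice extends to a component exactly when some maximal component disjoint from $O$ contains all included states. This can be tested by (F1). ∎

### Proof of Corollary 2

Let $C$ be a nonterminal recurrent class of a feasible policy. The support of any extreme point $q$ of $\mathrm{Fr}(C)$ is a minimal end component. Indeed, the support contains an end component. If it contained one properly, with frequency vector $q'$, then $q\pm t(q'-q)$ would lie in $\mathrm{Fr}(C)$ for small $t>0$. Thus the states in the support form a link.

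Write the policy's frequency vector in $C$ as a mixture of extreme points. By Hoeffding's inequality, some average of $r=\lceil\epsilon^{-2}\ln4d\rceil$ of them has signal within $\epsilon$ of the original. Join consecutive supports by links inside $C$. The result is a component $C'\subseteq C$ that is a union of fewer than $2r$ links.

Apply (F3) to the average on $C'$, and use (F2) on $C\setminus C'$. Every run that enters $C$ now settles in $C'$, at no cost. Doing this in every nonterminal class changes $v$ by at most $2\epsilon$. Proceed as in Corollary 1, listing the unions of fewer than $2r$ listed sets that are components. ∎

### Proof of Theorem 4

Take a formula as in Gap-ETH, in which every variable occurs. Split its clauses into at most $\lceil\sqrt m\rceil$ groups of at most $\lceil\sqrt m\rceil$ clauses. Greedily color the variables with $K=3\Delta\lceil\sqrt m\rceil+1$ colors, so that variables occurring in the same group have different colors. Each color class then has at most $\lceil\sqrt m\rceil$ variables. Add empty groups until there are $K$, and index both groups and colors by $\mathbb Z_K$.

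An *option* for a group is an assignment to its variables that satisfies its clauses. If a group has no option, the formula is unsatisfiable. An option for a color class is any assignment to its variables.

For each of these $2K$ objects, create a path with one state per option, and put initial mass $1/(2K)$ on its first state. Each state offers *stay*, and each state but the last offers *advance*. A stationary policy absorbs the entire mass of a path at the first state where it stays with probability $1$. It therefore chooses exactly one option per object.

For $t\in\mathbb Z_K$, let $J_t$ be the set of groups $i$ that contain a variable of color $i+t$. Call this variable $z_{i,t}$. For each $e\in\{0,1\}^K$, define a label that contains, for every $i\in J_t$:

- the options of group $i$ with $z_{i,t}=e_i$;
- the options of color class $i+t$ with $z_{i,t}\ne e_i$.

Require this label to have steady-state mass at most $|J_t|/(2K)$. A satisfying assignment meets all these specifications with equality.

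Now suppose that every assignment violates at least $\gamma m$ clauses, and consider any choice of options. The color options define a global assignment. Every violated clause contains a variable on which its group's option disagrees with this assignment. There are thus at least $\gamma m/\Delta$ disagreeing pairs of a group and a variable. Some $t$ accounts for at least $\gamma m/(\Delta K)$ of them.

Let $e_i$ be the value that group $i$ gives to $z_{i,t}$. Since $K\le7\Delta\sqrt m$, the corresponding specification is violated by at least
$$\frac{\gamma m}{2\Delta K^2}\ge\frac{\gamma}{98\Delta^3}.$$
Take $\epsilon_0$ smaller than this constant. The instance has length $2^{O(\sqrt m)}$ and $d=K2^K$. An exponent $o(\log d)$ would give time $2^{o(m)}$. ∎

### Proof of Theorem 5

We use the following consequence of the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998) and the standard reduction from 3-SAT. For some rational $\gamma\in(0,1/3)$, it is NP-hard to decide whether a graph on $\nu$ vertices has a vertex cover of size at most $2\nu/3$, or every cover has size greater than $(2/3+\gamma)\nu$. We may assume there are no isolated vertices. Put $\epsilon_0=\gamma/4$.

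A state with a *stay* action is *closed* if the policy stays there with probability $1$, and *open* otherwise. Every run that reaches an open state eventually leaves it.

**Setting 1.** Give each vertex $u$ initial mass $1/\nu$. It may stay, or move to a private state $u'$ and then to an absorbing sink. Require the vertex states to have total steady-state mass at most $2/3$. For each edge $uv$, impose a budget of $1/\nu$ expected visits to $\{u',v'\}$.

The budgets hold, exactly or within the factor $1+\epsilon_0$, precisely when the closed vertices form a cover. The steady-state mass of the vertex states is the fraction of closed vertices. The claim follows.

**Setting 2.** We may take $a$ rational. Let the edges be $e_1,\dots,e_m$, and put
$$p=\frac1{2am},\qquad \theta=\min\Big\{\frac\gamma2,\frac{p}{4a\nu^2}\Big\}.$$
Construct the following MDP.

- Each vertex $u$ has initial mass $(1-\theta)/\nu$. It may stay, or move to a uniformly random state $(e_j,u)$ with $u\in e_j$.
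- The state $e_1$ has initial mass $\theta$. At $e_j$ the agent chooses an endpoint $u$ and moves to $(e_j,u)$.
- At $(e_j,u)$ the agent may stay or advance. Advancing leads to a state $f$ with probability $p$, and otherwise to $e_{j+1}$, where $e_{m+1}=f$.
- The state $f$ returns to itself with probability $1-\theta$, and otherwise moves to an absorbing sink.

Require steady-state mass at most $2/3$ on the vertex states, and one expected visit to $f$. The expected number of visits to $f$ is the probability of reaching it divided by $\theta$.

Given a cover of size at most $2\nu/3$, close exactly its vertices. Open $(e_j,u)$ exactly when $u$ is in the cover, and let each edge choose an endpoint in the cover. Exactly the mass $\theta$ reaches $f$, so both specifications hold.

Conversely, suppose the expected number of visits to $f$ lies in $[1/a,a]$. If $u$ and $(e_j,u)$ were both open, then $f$ would be reached with probability at least $p/(2\nu^2)\ge2a\theta$, which is too large. So whenever $(e_j,u)$ is open, $u$ is closed. In particular, only the mass starting at $e_1$ can reach $f$.

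If both states of some edge were closed, that mass would reach $f$ with probability at most $mp\theta=\theta/(2a)$, which is too small. Hence the closed vertices form a cover. In the negative case their mass exceeds $(1-\theta)(2/3+\gamma)>2/3+\epsilon_0$.

**Setting 3.** A root has initial mass $1/2$ and moves to a uniformly random edge state. Each edge state chooses one of its endpoints. Each vertex has initial mass $1/(2\nu)$, and may return to the root or move to an absorbing sink. Require steady-state mass at least $1/6$ at the root and at least $1/6$ at the sink.

Given a cover of size at most $2\nu/3$, let each edge choose an endpoint in it. Let the cover vertices return, and let all others move to the sink. The class of the root has mass at least $1/2$ and spends a third of its time at the root. The sink receives mass at least $1/6$.

Conversely, under an $\epsilon_0$-feasible policy the root is recurrent. Its class contains every edge state and hence a vertex cover. In the negative case the sink then receives less than $\frac12(\frac13-\gamma)<\frac16-\epsilon_0$. ∎

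## References

Aaronson, S., Impagliazzo, R., & Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.

Akshay, S., Bertrand, N., Haddad, S., & Hélouët, L. (2013). The steady-state control problem for Markov decision processes. *QEST*.

Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM, 45*(3).

Atia, G. K., Beckus, A., Alkhouri, I., & Velasquez, A. (2021). Steady-state planning in expected reward multichain MDPs. *Journal of Artificial Intelligence Research, 72*. arXiv:2012.02178.

Brázdil, T., Brožek, V., Chatterjee, K., Forejt, V., & Kučera, A. (2014). Markov decision processes with multiple long-run average objectives. *Logical Methods in Computer Science, 10*(1).

Carr, R. D., Fleischer, L., Leung, V. J., & Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.

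Charikar, M., Lassota, A., Ramakrishnan, P., Vetta, A., & Wang, K. (2025). Six candidates suffice to win a voter majority. *STOC*. arXiv:2411.03390.

de Alfaro, L. (1997). *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University.

Delgrange, F., Katoen, J.-P., Quatmann, T., & Randour, M. (2020). Simple strategies in multi-objective MDPs. *TACAS*. arXiv:1910.11024.

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Hordijk, A., & Kallenberg, L. C. M. (1984). Constrained undiscounted stochastic dynamic programming. *Mathematics of Operations Research, 9*(2).

Jiang, Z., Munagala, K., & Wang, K. (2020). Approximately stable committee selection. *STOC*. arXiv:1910.14008.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics, 20*(5).

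Krass, D., & Vrieze, O. J. (2002). Achieving target state-action frequencies in multichain average-reward Markov decision processes. *Mathematics of Operations Research, 27*(3).

Manurangsi, P., & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Omidi, S., Begum, M., Petrik, M., & Yoon, S. Y. (2026). Computing optimal non-stationary policies for the probabilistic reach-avoid problems. arXiv:2611.25517.

Papadimitriou, C. H., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences, 43*(3).

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences, 37*(2).

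Velasquez, A. (2019). Steady-state policy synthesis for verifiable control. *IJCAI*.
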